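\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{Mean-field convergence of teleporting walkers\\ from a single identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Lindsey, Weare, and Zhang on the mean-field limit of ensemble Markov chain Monte Carlo with teleporting walkers. These assert global convergence to the target, at an asymptotic rate that does not depend on the spectral gap of the underlying chain. A one-line computation writes the dissipation of the reverse $\chi^2$-divergence exactly as a sum of squares, weighted by the birth rate plus the death rate. The birth term yields the global theorem, and the two terms together yield the asymptotic one. Neither Jensen's inequality nor stable manifold theory is needed. The asymptotic estimate is obtained without loss in the exponent and without assuming that the initial density is close to the target.
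\end{abstract}

\section{Introduction}

A Markov chain with local moves is slow to balance probability between well-separated modes of its target density. Lindsey, Weare, and Zhang \cite{LWZ} address this difficulty with an ensemble of walkers in which one walker is cloned and moved while another is deleted, so that mass can pass between modes without crossing the region that separates them. They formally derive a nonlinear evolution for the density of a large ensemble. Their main result is that, on a finite state space, this evolution converges to the target from every initial condition, with an asymptotic rate independent of the spectral gap. It comes in two parts, which have separate proofs. The global part \cite[Theorem 1]{LWZ} bounds the dissipation of a $\chi^2$-divergence by Jensen's inequality, which loses a factor of $2$ near equilibrium. The asymptotic part \cite[Theorem 2]{LWZ} recovers this factor by estimating the spectrum of the Jacobian and invoking stable manifold theory.

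We observe that the dissipation can be computed exactly, with less work than it takes to estimate it. Factoring a difference of two squares gives the identity \eqref{eq:key} below, and both parts follow from it. The identity replaces the Jensen step. It also keeps the solution away from the boundary of the probability simplex, so no separate argument for uniform repulsion from the boundary is required. Because it loses nothing, it gives the asymptotic rate directly, with no theorem on nonlinear stability. Finally, the bound on the spectrum, proved in \cite{LWZ} by optimizing a parameter in a Cauchy--Schwarz inequality, turns out to be an instance of the comparison of variances that is already needed for the global part. Beyond this we use only existence and continuation for ordinary differential equations and the Rayleigh principle for symmetric matrices.

The original proof of the global part is itself fairly short, and the larger saving is in the asymptotic part. Like \cite{LWZ}, we work on a finite state space and take the mean-field equation as our starting point. We do not justify the limit of many walkers.

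The choice of the reverse $\chi^2$-divergence as a Lyapunov function is due to \cite{LWZ}, as is the use of a comparison of variances in the global part. That comparison is the variance form of the perturbation argument of Holley and Stroock \cite{HS}. The closest later work concerns the special case of a trivial proposal, in which the evolution is a time change of a spherical Hellinger (or Fisher--Rao) gradient flow. For this flow Lu, Slep\v{c}ev, and Wang \cite{LSW} prove exponential decay of the forward $\chi^2$-divergence, building on the birth--death sampler of \cite{LLN}. Carrillo, Chen, Huang, Huang, and Wei \cite{CCHHW} use the reverse $\chi^2$-divergence as a Lyapunov function for the Fisher--Rao flows of general $f$-divergences, and Mielke and Zhu \cite{MZ} prove related functional inequalities. These works allow continuous state spaces. Entropy methods are applied to other nonlinear samplers in \cite{CDF}. Two devices that we use are familiar from such methods: subtracting a constant by conservation of mass, and using a crude decay rate to control the error in a sharper one. To our knowledge, the identity \eqref{eq:key} and the resulting joint proof have not appeared before.

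Section \ref{sec:dynamics} recalls the evolution and fixes notation. In Section \ref{sec:limit} we derive the identity and state the two theorems. Their proofs are completed in Appendices \ref{app:global} and \ref{app:asymptotic}.

\section{Mean-field dynamics}\label{sec:dynamics}

Let $X$ be a finite set with at least two points. Sums without an index run over $X$, and products, quotients, and inequalities of functions are pointwise. By a density we mean a function $\rho\ge0$ with $\sum\rho=1$. Fix a target density $\pi>0$ and a Markov transition kernel $q$, and let $\Q\rho(x)=\sum_y q(x\,\vert\,y)\rho(y)$. The evolution studied in \cite{LWZ} is
\begin{equation}\label{eq:ode}
\dot\rho=\frac{1}{Z_\rho}\Big[Z_\rho-\frac{\rho}{\pi}\Big]\Q\rho,
\qquad Z_\rho:=\sum\frac{\rho}{\pi}\,\Q\rho .
\end{equation}
We separate births from deaths by writing it as
\begin{equation}\label{eq:bd}
\dot\rho=\mu-\nu,\qquad \mu:=\Q\rho,\qquad \nu:=\frac{1}{Z_\rho}\,\frac{\rho}{\pi}\,\mu .
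\end{equation}
On the hyperplane $\sum\rho=1$, the right-hand side is smooth wherever $Z_\rho>0$, and it is tangent to the hyperplane because $\sum\mu=\sum\nu=1$. Recall that a smooth vector field on an open subset $U$ of a finite-dimensional affine space has a unique maximal solution through each point, and that this solution exists for all $t\ge0$ if its forward trajectory stays in a compact subset of $U$ \cite[Chapter 2]{Teschl}.

The variance of $f:X\to\R$ under a density $p$ is
\begin{equation}\label{eq:var}
\Var_p(f)=\min_{a\in\R}\sum(f-a)^2\,p .
\end{equation}
The right-hand side is monotone and homogeneous in $p$. Hence, for densities $p,p'$ and a constant $K$,
\begin{equation}\label{eq:compare}
p\le Kp'\quad\Longrightarrow\quad \Var_p(f)\le K\,\Var_{p'}(f).
\end{equation}

\section{Long-time limit}\label{sec:limit}

\subsection{Global convergence analysis}

For a density $\rho>0$, put $h:=\pi/\rho$ and
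\[
D(\rho):=\chi^2(\pi\,\Vert\,\rho)=\sum\frac{(\rho-\pi)^2}{\rho}=\sum\frac{\pi^2}{\rho}-1=\Var_\rho(h).
\]
If $\rho$ vanishes somewhere, then $D(\rho):=+\infty$. Since $\rho\le1$, we have
\begin{equation}\label{eq:norm}
\sum(\rho-\pi)^2\le D(\rho).
\end{equation}

Now let $c:=1/Z_\rho$. The definition of $\nu$ says that $c\mu=h\nu$, or equivalently that
\[
(h+c)(\mu-\nu)=(h-c)(\mu+\nu).
\]
Since also $\sum(\mu-\nu)=0$, every positive solution of \eqref{eq:ode} satisfies
\begin{equation}\label{eq:key}
\boxed{\;-\frac{d}{dt}D(\rho)=\sum h^2(\mu-\nu)=\sum(h^2-c^2)(\mu-\nu)=\sum(h-c)^2(\mu+\nu).\;}
\end{equation}
Discarding $\nu$ from the last sum leads to the first theorem.

\begin{thm}\label{thm:global}
Let $\rho_0$ be a density, and assume either that
\begin{itemize}
\item[(a)] $\Q\rho>0$ for every density $\rho$, or that
\item[(b)] $\Q\pi>0$ and $\rho_0>0$.
\end{itemize}
Then \eqref{eq:ode} has a unique solution $\rho_t$ for all $t\ge0$. It is a positive density for $t>0$, it tends to $\pi$ as $t\to\infty$, and
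\begin{equation}\label{eq:decay}
\chi^2(\pi\,\Vert\,\rho_t)\le e^{-t/\gamma}\,\chi^2(\pi\,\Vert\,\rho_0),
\end{equation}
where
\[
\gamma:=\sup\left\{\frac{\Var_\rho(\pi/\rho)}{\Var_{\Q\rho}(\pi/\rho)}\;:\;D(\rho)\le D(\rho_0)\right\}<+\infty .
\]
If $\Q=\mathrm{Id}$, then $\gamma=1$. In general the quotient obeys
\begin{equation}\label{eq:ratio}
\frac{\Var_\rho(\pi/\rho)}{\Var_{\Q\rho}(\pi/\rho)}\le\Vert\rho/\Q\rho\Vert_\infty .
\end{equation}
\end{thm}

See Appendix \ref{app:global} for the proof. In the supremum and in \eqref{eq:ratio}, $\rho$ ranges over the densities for which the quotient is defined, namely the positive densities other than $\pi$. If $\rho_0=\pi$, the solution is constant and we set $\gamma=1$.

Case (a) is \cite[Theorem 1]{LWZ}. Case (b) comes from the same proof, and it includes $\Q=\mathrm{Id}$ and other reducible chains.

\subsection{Asymptotic convergence analysis}

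The asymptotic rate is expressed through the Jacobian of \eqref{eq:ode} at $\pi$, which acts on $S:=\{\eta:\sum\eta=0\}$. Write $\rho=\pi+\eta$ with $\eta=\pi f\in S$. Then $Z_\rho=1+\sum f\,\Q\rho$, and the right-hand side of \eqref{eq:ode} equals
\[
Z_\rho^{-1}\Big[\Big(\sum f\,\Q\rho\Big)-f\Big]\Q\rho .
\]
Replacing $Z_\rho$ by $1$ and $\Q\rho$ by $\Q\pi$ changes this expression by $O(\Vert\eta\Vert^2)$. The Jacobian $\J:S\to S$ is therefore
\begin{equation}\label{eq:J}
\J(\pi f)=\Big[\Big(\sum f\,\Q\pi\Big)-f\Big]\Q\pi .
\end{equation}
Keeping both $\mu$ and $\nu$ in \eqref{eq:key} leads to the second theorem.

\begin{thm}\label{thm:asymptotic}
Assume that $\Q\pi>0$. Then the spectrum $\sigma(\J)$ lies in $(-\infty,0)$, and $\alpha:=-1/\sup\sigma(\J)$ is at most $\Vert\pi/\Q\pi\Vert_\infty$. For every $\rho_0$ as in Theorem \ref{thm:global} and every norm, there is a constant $C$ such that
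\[
\Vert\rho_t-\pi\Vert\le Ce^{-t/\alpha}\qquad\text{for all }t\ge0 .
\]
\end{thm}

See Appendix \ref{app:asymptotic} for the proof.

Every density close to $\pi$ is positive. Thus Theorem \ref{thm:asymptotic} contains \cite[Theorem 2]{LWZ}, which has the same spectral assertions and gives the bound $Ce^{-t/(\alpha+\varepsilon)}$ for each $\varepsilon>0$ when $\rho_0$ is sufficiently close to $\pi$. If $\Q\pi=\pi$, then \eqref{eq:J} gives $\alpha=1$, whatever the spectral gap of $\Q$.

The identity \eqref{eq:key} also explains the factor of $2$, noted in \cite{LWZ}, between the rates for $D$ that the two theorems provide. As $\rho\to\pi$, both $\mu$ and $\nu$ tend to $\Q\pi$. The death term discarded in Theorem \ref{thm:global} therefore carries half of the dissipation in the limit.

\appendix

\section{Global convergence proof}\label{app:global}

\begin{proof}[Proof of Theorem \ref{thm:global}]
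The bound \eqref{eq:ratio} is \eqref{eq:compare} with $p=\rho$ and $p'=\Q\rho$. If $\Q=\mathrm{Id}$, the quotient is identically $1$.

Assume (b). Since $\pi^2/\rho\le1+D(\rho)$, every density with $D(\rho)\le D(\rho_0)$ satisfies
\[
\rho\ge\delta\pi,\qquad \delta:=\frac{\min\pi}{1+D(\rho_0)}>0 .
\]
For such a density $\Q\rho\ge\delta\,\Q\pi>0$, so $\gamma<+\infty$ by \eqref{eq:ratio}. Consider the maximal solution in the set of positive densities. By \eqref{eq:key}, $D(\rho_t)$ is nonincreasing. The solution thus stays in the compact set of densities $\rho\ge\delta\pi$, and so it exists for all $t\ge0$. By \eqref{eq:key}, \eqref{eq:var}, and the definition of $\gamma$,
\[
-\frac{d}{dt}D(\rho)\ge\sum(h-c)^2\mu\ge\Var_{\Q\rho}(h)\ge\frac{1}{\gamma}D(\rho).
\]
Integration gives \eqref{eq:decay}, and then $\rho_t\to\pi$ by \eqref{eq:norm}.

It remains to treat (a) when $\rho_0$ has zeros. We have $Z_{\rho_0}>0$, so there is a unique local solution. At each zero $x$ of $\rho_0$, its initial derivative is $\Q\rho_0(x)>0$. Hence $\rho_t>0$ for all small $t>0$, and case (b) applies from any such time. The right-hand side of \eqref{eq:decay} is now infinite, so that bound holds trivially. Finally, (a) applied to point masses gives $\min q>0$, and $\Q\rho\ge\min q$ for every density $\rho$. Thus $\gamma\le1/\min q$ by \eqref{eq:ratio}.
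\end{proof}

\section{Asymptotic convergence proof}\label{app:asymptotic}

\begin{proof}[Proof of Theorem \ref{thm:asymptotic}]
Give $S$ the inner product $\langle\eta,\xi\rangle:=\sum\eta\xi/\pi$. For $\pi f,\pi g\in S$ we have, by \eqref{eq:J},
\[
\langle\pi f,\pi f\rangle=\Var_\pi(f),\qquad
\langle-\J(\pi f),\pi g\rangle=\Cov_{\Q\pi}(f,g).
\]
So $-\J$ is self-adjoint. By the Rayleigh principle, its least eigenvalue is the largest $\lambda$ such that
\begin{equation}\label{eq:rayleigh}
\Var_{\Q\pi}(f)\ge\lambda\,\Var_\pi(f)\qquad\text{for all }f:X\to\R .
\end{equation}
(The constraint $\sum\pi f=0$ can be dropped, since adding a constant to $f$ changes neither side.) By \eqref{eq:compare}, $\lambda\ge\Vert\pi/\Q\pi\Vert_\infty^{-1}>0$. This proves the spectral assertions, with $\alpha=1/\lambda$.

For the decay estimate we may assume that $\rho_0>0$, by restarting at a positive time. Let $\theta=\theta_t\in(0,1]$ be the largest number such that $\theta\pi\le\rho_t\le\pi/\theta$. Then $\mu\ge\theta\,\Q\pi$ and $Z_\rho\le1/\theta$, so $\nu\ge\theta^3\Q\pi$ by \eqref{eq:bd}. In particular $\mu+\nu\ge2\theta^3\Q\pi$. Applying first \eqref{eq:key} with \eqref{eq:var}, then \eqref{eq:rayleigh}, and then \eqref{eq:compare}, we obtain
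\begin{equation}\label{eq:sharp}
-\frac{d}{dt}D(\rho)\ge2\theta^3\,\Var_{\Q\pi}(h)\ge\frac{2\theta^3}{\alpha}\Var_\pi(h)\ge\frac{2\theta^4}{\alpha}D(\rho).
\end{equation}
Moreover, by \eqref{eq:norm},
\[
1-\theta_t=\max_X\frac{|\rho_t-\pi|}{\max(\rho_t,\pi)}\le\frac{\sqrt{D(\rho_t)}}{\min\pi},
\]
which decays exponentially by \eqref{eq:decay}. Hence $I:=\int_0^\infty(1-\theta_t^4)\,dt$ is finite, and integrating \eqref{eq:sharp} gives
\[
D(\rho_t)\le e^{-2(t-I)/\alpha}\,D(\rho_0).
\]
The theorem follows from \eqref{eq:norm} and the equivalence of norms on $\R^X$.
\end{proof}

\end{document}
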